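# Limits of ordering and relaxation in non-adaptive ART and SOR algorithms

Claude

*Autonomous unpublished manuscript*

**Summary.** ART and SOR algorithms are considered in which the equations are visited in any order, with repetitions, and each step has its own relaxation parameter in $[0,2]$. These choices may depend on the matrix, but not on the right-hand side or the iterates. For each $\kappa\ge100$ a positive definite matrix is constructed, with condition number $\kappa$, five nonzero entries per row and order exponential in $\kappa$, on which every such algorithm needs at least a constant times $\kappa/\log^2\kappa$ sweeps to halve the error. This is sharp up to the logarithmic factor. Hence no strategy of this kind extends Young's square-root law, with a constant independent of the order, to all positive definite matrices. The bound persists at all accuracies if the algorithm must tolerate a small perturbation of the matrix. Order about $\kappa^3$ suffices if the strategy is chosen before the matrix.

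*Subject classification.* AMS 65F10, 15A45, 68Q25

## 1 Introduction

Let $R$ be a real $m\times n$ matrix whose rows $\mathbf r_1^T,\dots,\mathbf r_m^T$ are linearly independent and of unit length. Put $B=RR^T$ and let $\kappa$ be the spectral condition number of $B$. Every positive definite matrix with unit diagonal arises in this way. The Algebraic Reconstruction Technique (ART), or Kaczmarz method, for $R\mathbf x=\mathbf f$ is

$$\mathbf x^{(k)}=\mathbf x^{(k-1)}+\omega_k\,(f_{i_k}-\mathbf r_{i_k}^T\mathbf x^{(k-1)})\,\mathbf r_{i_k}.\tag{1.1}$$

The substitution $\mathbf x=R^T\mathbf y$ turns it into successive overrelaxation (SOR) for $B\mathbf y=\mathbf f$ (see [BE], [ELK]):

$$\mathbf y^{(k)}=\mathbf y^{(k-1)}+\omega_k\,(f_{i_k}-\mathbf e_{i_k}^TB\mathbf y^{(k-1)})\,\mathbf e_{i_k}.\tag{1.2}$$

A *schedule* is a finite list $\sigma=(i_k,\omega_k)_{k=1}^N$ with $1\le i_k\le m$ and $0\le\omega_k\le2$. These are exactly the real parameters for which a step never increases the error. We say that $\sigma$ consists of $s=N/m$ *sweeps*. Its iteration matrix in (1.2) is

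$$T(\sigma)=(I-\omega_N\mathbf e_{i_N}\mathbf e_{i_N}^TB)\cdots(I-\omega_1\mathbf e_{i_1}\mathbf e_{i_1}^TB).\tag{1.3}$$

Let $\gamma(\sigma)$ be the spectral radius of $T(\sigma)$, and let $c(\sigma)=\|B^{1/2}T(\sigma)B^{-1/2}\|$ be its energy norm. These are also the spectral radius and the euclidean norm of the ART iteration matrix on $\operatorname{Im}R^T$, and $\gamma(\sigma)\le c(\sigma)\le1$.

Elsner, Koltracht and Lancaster [ELK] study cycles with one parameter for each row. They argue that the ordering and the parameters should be chosen to minimize $\gamma$, and they give an example with two rows in which $\gamma=0$. The question behind this programme is how much can be gained by such choices.

For consistently ordered matrices the gain is large. Young's parameter gives $\gamma=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$, so the number of sweeps falls from order $\kappa$ to order $\sqrt\kappa$ [Yo]. The same holds for two subspaces or two blocks ([FG], [PY]). For general matrices $O(\kappa)$ sweeps suffice, with random rows [SV] or with a well-chosen ordering [OZ], and the order $\sqrt\kappa$ can be reached by adding momentum [LS].

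The lower bounds for (1.1) and (1.2) that are known to us concern particular orderings and parameter rules (see [Os], [SY], [XXS], [YD], for example). They leave open whether a better schedule, perhaps a very long one computed from the entries of $R$, would restore Young's rate. Oracle lower bounds such as those of [DEM] cannot decide this, since they apply to accelerated methods too.

We show that there are matrices for which no such schedule exists. Throughout,

$$\theta=\frac{\log^2\kappa}{\kappa},$$

and $C,C_1,\dots$ denote positive absolute constants. For each $\kappa\ge100$ we construct one matrix with condition number $\kappa$ such that

$$\gamma(\sigma)\ge1-Cs\theta\qquad\text{for every schedule }\sigma\tag{1.4}$$

(Theorem 1). Like the model problem of SOR theory, it has five nonzero entries per row, but its equations need three colours instead of two. This determines, up to a factor $\log^2\kappa$, the worst-case cost of ART and SOR under the best possible schedule.

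Inequality (1.4) is empty for schedules longer than about $1/\theta$ sweeps. Theorem 2 gives an exponential bound for all lengths, provided the schedule must also work after a small perturbation of the matrix.

The matrix in these two theorems has order exponential in $\kappa$. They therefore do not exclude a bound such as $\sqrt\kappa\log m$ sweeps for schedules tailored to the matrix. If the schedule is chosen from $m$ and $\kappa$ alone, then order about $\kappa^3$ is enough (Theorem 3).

The proof uses a second theme of [ELK], namely the divergence of SOR on inconsistent singular systems, due to O'Carroll [O'C]. A nearly singular system has large solutions, and SOR approaches them at roughly the speed at which it diverges on the neighbouring singular system. We choose a singular system on which no schedule diverges quickly.

Three of the ingredients are classical. Bounding the spectral radius of SOR by a determinant goes back to Kahan [Ka]. The fact that a path in a tree has squared norm equal to its length was exploited by Haagerup [Ha]. The dyadic splitting of a triangular matrix is the device of Rademacher and Menshov (see [KP], and [Os] for logarithmic bounds in SOR theory).

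## 2 ART algorithms with an arbitrary schedule

Let $G$ be a bipartite graph with $m$ edges in which every vertex has degree three. Parallel edges are allowed, and two of them count as a cycle. If edge $i$ has left end $a$ and right end $b$, put $\mathbf u_i=\mathbf e_a-\mathbf e_b$. Let $U$ be the $m\times(2m/3)$ matrix with rows $\mathbf u_i^T$, and for $\mu>0$ define

$$R_\mu=\frac{[\,U\;\;\sqrt\mu\,I\,]}{\sqrt{2+\mu}},\qquad B_\mu=R_\mu R_\mu^T=\frac{UU^T+\mu I}{2+\mu}.\tag{2.1}$$

Then $B_\mu$ has unit diagonal and at most five nonzero entries per row. The extreme eigenvalues of $UU^T$ are $0$ and $6$, so $B_\mu$ has condition number $1+6/\mu$.

Put $d=m/3$. Since $\dim\operatorname{Ker}U^T\ge d$, there is a real $m\times d$ matrix $Z$ with orthonormal columns and $U^TZ=0$. Given a schedule, let $T_\mu$ be the matrix (1.3) for $B_\mu$, and put

$$S(\mu)=Z^TT_\mu Z.\tag{2.2}$$

The last expression in (2.1) defines $T_\mu$ and $S(\mu)$ as analytic functions of the complex variable $\mu$ for $|\mu|<2$. Since $B_0Z=0$, we have $S(0)=I$.

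Call a schedule *reflecting* if all its parameters equal $2$. Each factor of (1.3) is a convex combination of the factors with parameters $0$ and $2$. Hence

$$T(\sigma)=\mathbb E\,T(\sigma'),\tag{2.3}$$

where the reflecting schedule $\sigma'$ retains the $k$th index of $\sigma$ with probability $\omega_k/2$, independently for each $k$.

A reflecting schedule defines a motion of tokens. Put one token on each vertex of $G$, and at step $k$ exchange the tokens at the ends of edge $i_k$. Each step produces two *moves*, one for each token.

Fix an integer $h\ge1$. A move is *closing* if the edges crossed by its token, in this move and in its next $2^h-1$ moves (or as many as remain), contain a cycle. Let $\beta$ be the number of closing moves. If the girth of $G$ exceeds $2^h$, then $\beta=0$ for every reflecting schedule.

**Lemma 1.** *Consider a reflecting schedule of length $N$. Let $\mu$ be complex with $|\mu|\le2^{-h}$, and let $V$ be a $d\times d$ matrix with $\|V\|\le1$. Then*

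$$\log\bigl|\det\bigl(I+V(I-S(\mu))\bigr)\bigr|\le220\,h^2\,(2^{-h}N+\beta).\tag{2.4}$$

This is the main estimate. It is prepared in Section 6 and proved in the Appendix. The next lemma connects $S(\mu)$ with the spectral radius.

**Lemma 2.** *Let $\mu>0$. For every schedule, $\|S(\mu)\|\le1$. If $\operatorname{tr}(I-S(\mu))\le2^{-11}d$, then $\gamma(\sigma)\ge1/2$.*

*Proof.* Put $\hat T=B_\mu^{1/2}T_\mu B_\mu^{-1/2}$, so that $\|\hat T\|\le1$. The columns of $Z$ are eigenvectors of $B_\mu$ for a single eigenvalue. Hence $S(\mu)=Z^T\hat TZ$, which proves the first statement.

For a unit vector $\mathbf z$ we have $\|(I-\hat T)\mathbf z\|^2\le2(1-\mathbf z^T\hat T\mathbf z)$. Under the hypothesis on the trace, the mean of $\|(I-\hat T)\mathbf z\|^2$ over the columns of $Z$ is therefore at most $2^{-10}$. Complete these columns to an orthonormal basis with $2d$ further vectors, on which we use $\|I-\hat T\|\le2$. Hadamard's inequality and the inequality of the means give

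$$(1-\gamma(\sigma))^m\le|\det(I-\hat T)|\le2^{2d}\,(2^{-10})^{d/2}=2^{-m}.\qquad\square$$

Given $\kappa\ge100$, we fix the parameters by

$$\mu=\frac6{\kappa-1},\qquad 2^h\le\frac1{4\mu}<2^{h+1}.\tag{2.5}$$

Then $B_\mu$ has condition number $\kappa$. Also $h\ge2$, $2^h\le\kappa/24$ and $h^22^{-h}\le C\theta$.

**Theorem 1.** *Let $\kappa\ge100$. There is a graph $G$ with $m\le2^\kappa$ edges such that, for the matrix $B_\mu$ defined by (2.1) and (2.5), every schedule of $s$ sweeps with parameters in $[0,2]$ satisfies*

$$c(\sigma)\ge\gamma(\sigma)\ge1-C\,s\,\frac{\log^2\kappa}{\kappa}.$$

*Proof.* Erdős and Sachs [ES] proved that for each $g\ge3$ there is a cubic graph with girth at least $g$ and at most $2^{g+1}$ vertices. Take $g=2^h+1$ and let $G$ be the bipartite double cover of this graph. Its girth exceeds $2^h$, and $m\le12\cdot2^{\kappa/24}\le2^\kappa$.

First consider a reflecting schedule, on any graph. Choose an orthogonal $V$ such that $V(I-S(\mu))$ is positive semidefinite. The left side of (2.4) is then $\sum_j\log(1+t_j)$, where the $t_j$ are the singular values of $I-S(\mu)$. By Lemma 2 they lie in $[0,2]$, where $\log(1+t)\ge t/2$. Hence

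$$\operatorname{tr}(I-S(\mu))\le\sum_jt_j\le440\,h^2\,(2^{-h}N+\beta).\tag{2.6}$$

On the graph just chosen $\beta=0$, and (2.3) extends the bound on the trace to all schedules. Since $N=3sd$,

$$\operatorname{tr}(I-S(\mu))\le C_1s\theta d.\tag{2.7}$$

Let $k$ be the integer part of $2^{-11}/(C_1s\theta)$. If $k=0$, the assertion is trivial with $C=2^{12}C_1$. Otherwise apply (2.7) and Lemma 2 to the $k$-fold repetition of $\sigma$. This gives $\gamma(\sigma)^k\ge1/2$, and so

$$\gamma(\sigma)\ge1-1/k\ge1-2^{12}C_1s\theta.\qquad\square$$

## 3 Discussion of the theorem

(a) The bound is sharp apart from the logarithms. Let $s^*(\kappa)$ be the supremum, over all $B$ with condition number at most $\kappa$, of the least number of sweeps in a schedule with $c(\sigma)\le1/2$. For $\kappa\ge100$,

$$\frac{\kappa}{C\log^2\kappa}\le s^*(\kappa)\le C\kappa.\tag{3.1}$$

The lower bound is Theorem 1. For the upper bound, write $B=I-L-L^T$ with $L$ strictly lower triangular. Oswald and Zhou [OZ] show that the equations can be ordered so that $\|L\|\le C_2\|B\|$. One cyclic sweep with a constant parameter $\omega$ satisfies

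$$B-T^TBT=(2/\omega-1)\,B(I/\omega-L)^{-T}(I/\omega-L)^{-1}B.$$

With $\omega=1/\|B\|$ this gives $c(\sigma)^2\le1-(1+C_2)^{-2}\kappa^{-1}$, and (3.1) follows. So in the worst case over all orders $m$, arbitrary schedules improve on one good ordering with one parameter $\omega\le1$ by at most a factor $C\log^2\kappa$.

(b) By König's theorem the edges of $G$ split into three perfect matchings. The rows of $R_\mu$ in one matching are orthonormal. A relaxed block projection for one matching, as in the Appendix of [ELK], is therefore a schedule of $m/3$ steps. Thus the dimension-free square-root law for relaxed projections onto two subspaces has no analogue for three, if the parameters lie in $[0,2]$ and are fixed in advance.

(c) Randomization does not help. Suppose that $\sigma$ is random, independent of the data, with $s$ sweeps on average. Taking expectations in (2.7), we find a column $\mathbf z$ of $Z$ with

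$$\mathbb E\,\mathbf z^TT_\mu\mathbf z\ge1-C_1s\theta.\tag{3.2}$$

If the initial error is $\mathbf z$, its energy norm is multiplied by $\|\hat T\mathbf z\|\ge\mathbf z^TT_\mu\mathbf z$.

(d) A limited amount of adaptivity does not help either. Suppose $C_1s\theta\le1/4$, and let the initial error be $Z\boldsymbol\xi$ with $\boldsymbol\xi$ uniform on the unit sphere of $\math^d$. The function $\boldsymbol\xi^TS(\mu)\boldsymbol\xi$ has Lipschitz constant $2$ and mean at least $3/4$. By Lévy's concentration inequality, a given schedule halves this error with probability at most $2e^{-m/C_3}$.

Hence one initial error defeats every member of any family of fewer than $\frac12e^{m/C_3}$ such schedules. Taking disjoint copies of $G$ makes $m$ as large as we please. This covers every rule that keeps a fixed ordering and computes from the iterates one parameter in $[0,2]$ per sweep, to a fixed number of digits.

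(e) Add independent Gaussian noise of variance $\omega_k(2-\omega_k)$ to the coordinate updated in (1.2). The result is Adler's overrelaxed Gibbs sampler [A] for the normal law with covariance $B^{-1}$, and here the interval $[0,2]$ is forced. In equilibrium the covariance of $\mathbf y^{(N)}$ with $\mathbf y^{(0)}$ is $TB^{-1}$.

For our matrix, the correlation of $\mathbf z^T\mathbf y^{(N)}$ with $\mathbf z^T\mathbf y^{(0)}$ is therefore the left side of (3.2). Every such sampler whose schedule is independent of the state needs $1/(2C_1\theta)$ sweeps to bring all correlations down to $1/2$.

(f) Parameters outside $[0,2]$ are not covered, nor are unrestricted adaptive rules. We do not know whether the logarithms in (3.1), or the exponential order in Theorem 1, are necessary.

## 4 Relaxation with a long sequence of parameters

Theorem 1 leaves room for a cycle of more than $1/\theta$ sweeps whose spectral radius is extremely small, or even zero. We now show that a tiny change in the matrix would destroy any such effect.

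**Theorem 2.** *Let $\kappa$, $G$ and $\mu$ be as in Theorem 1, and let $0<\delta\le1/2$. For every schedule of $s$ sweeps with parameters in $[0,2]$ there is a $\mu'\in[\mu,(1+\delta)\mu]$ such that, for the matrix $B_{\mu'}$,*

$$\gamma(\sigma)\ge\exp\Bigl(-C\,s\,\frac{\log^2\kappa}{\kappa}\,\log\frac1\delta\Bigr).$$

*Proof.* Put $\Lambda=220h^22^{-h}N$ and, for $k\ge1$,

$$\varphi_k(z)=\det\bigl(Z^TT_{z\mu}^kZ\bigr).$$

Then $\varphi_k(0)=1$. Regard the $kN$ parameters of the repeated schedule as independent variables. Each enters the matrix through a term of rank one, so the determinant is affine in each of them. Its modulus is therefore greatest when all of them lie in $\{0,2\}$. Lemma 1, with $V=-I$ and $\beta=0$, now gives

$$|\varphi_k(z)|\le e^{k\Lambda}\qquad\text{for }|z|\le4.$$

The map $z(w)=1+\frac\delta2+\frac\delta4(w+w^{-1})$ takes the unit circle onto $[1,1+\delta]$. Define $\rho>1$ by $\rho+\rho^{-1}=2+4/\delta$. Then $z(-\rho)=0$ and $\rho\le5/\delta$. For $1\le|w|\le2\rho$ we have $|z(w)|\le3(1+\delta/2)<4$.

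Apply the three circles theorem to $\varphi_k(z(w))$ with radii $1$, $\rho$ and $2\rho$. It gives

$$0\le\log2\cdot\log\max_{[1,1+\delta]}|\varphi_k|+k\Lambda\log\rho.\tag{4.1}$$

Let $\Gamma$ be the largest spectral radius of $T_{\mu'}$ for $\mu'\in[\mu,(1+\delta)\mu]$, and let $r>\Gamma$. By compactness the resolvents of these matrices are uniformly bounded on the circle of radius $r$. Cauchy's formula then gives $\|T_{\mu'}^k\|\le Kr^k$, with $K$ independent of $k$ and $\mu'$.

Hence the maximum in (4.1) is at most $(Kr^k)^d$. Divide by $k$, let $k\to\infty$, and then let $r\to\Gamma$. We obtain

$$\log\Gamma\ge-\frac\Lambda d\log_2\frac5\delta.$$

Since $\Lambda/d\le Cs\theta$, the result follows. $\square$

All these matrices have condition number at most $\kappa$, and their entries differ from those of $B_\mu$ by less than $\delta\mu$. A schedule with $c(\sigma)\le\varepsilon$ on all of them must have

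$$s\ge\frac{\kappa\log(1/\varepsilon)}{C\log^2\kappa\,\log(1/\delta)}.$$

With $\delta=1/2$ this matches, up to the factor $\log^2\kappa$, the $C\kappa\log(1/\varepsilon)$ sweeps supplied by Section 3(a) for $\varepsilon\le1/2$. Knowing the matrix to within any fixed power of $1/\kappa$ gains at most one further logarithm.

## 5 Schedules chosen before the matrix

The graph in Theorem 1 has to be large because a schedule adapted to it could drive the tokens around any short cycles. A schedule chosen in advance is unlikely to find them.

**Theorem 3.** *Let $\kappa\ge100$, and let $m\ge\kappa^3$ be divisible by $3$. For every schedule of $s$ sweeps on $m$ equations, with parameters in $[0,2]$, there is a matrix (2.1) of order $m$ and condition number $\kappa$ for which*

$$\gamma(\sigma)\ge1-C\,s\,\frac{\log^2\kappa}{\kappa}.$$

*Proof.* Define $\mu$ and $h$ by (2.5), and put $\ell=2^h$. Let the left vertices of $G$ be the triples of a fixed partition of the edge labels $1,\dots,m$. Let the right vertices be the triples of a uniformly random partition.

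Fix a reflecting schedule, a step $k$, and one end of edge $i_k$. Follow the token at that end for at most $\ell$ moves, beginning with step $k$. Start by revealing edge $i_k$ and drawing the two other members of its right triple, which are also revealed. Whenever the token later crosses an unrevealed edge, necessarily from left to right, do the same for that edge. The information revealed so far always determines the next move.

There are at most $2\ell$ draws, each uniform among at least $m-3\ell$ unrevealed edges. Call a draw a collision if the edge drawn shares its left end with an edge already revealed. At most $6\ell$ unrevealed edges have this property. So a collision occurs with probability at most

$$\frac{12\ell^2}{m-3\ell}\le\frac{24\ell^2}{m}.$$

In the absence of collisions, each edge has a new end when it is revealed. The revealed edges then contain no cycle, and the initial move is not closing. Since $m\ge(24\ell)^3$, it follows that

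$$\mathbb E\beta\le48N\ell^2/m\le2^{-h}N.$$

By (2.6), and by (2.3) for a general schedule,

$$\mathbb E\operatorname{tr}(I-S(\mu))\le880\,h^22^{-h}N.$$

So each schedule satisfies (2.7) on some graph, with $2C_1$ in place of $C_1$. Apply this to the repeated schedule used at the end of the proof of Theorem 1, and conclude as there. $\square$

## 6 Relation to the SOR algorithm for an inconsistent system

Fix a reflecting schedule of length $N\ge1$. We record it in two matrices with $N$ rows.

The matrix $J$ has one column for each edge, and its $k$th row is $\mathbf e_{i_k}^T$. The matrix $W$ has one column for each token. The entry of that column in row $k$ is $1$ if the token moves from left to right at step $k$, $-1$ if it moves from right to left, and $0$ otherwise.

For a symmetric matrix $H$, let $\Delta(H)$ be its strictly lower triangular part plus half its diagonal. Put

$$M_0=\Delta(JUU^TJ^T),\qquad M_1=\Delta(JJ^T).$$

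The diagonal entries of $M_0$ equal $1$, and those of $M_1$ equal $1/2$.

**Lemma 3.** *For $|\mu|<2$,*

$$I-S(\mu)=\mu\,Z^TJ^T(M_0+\mu M_1)^{-1}JZ.\tag{6.1}$$

*Furthermore,*

$$M_0^{-1}=\Delta(WW^T).\tag{6.2}$$

*Proof.* The errors satisfy $\mathbf y_k=\mathbf y_{k-1}+a_k\mathbf e_{i_k}$ with $a_k=-2\mathbf e_{i_k}^TB_\mu\mathbf y_{k-1}$. In matrix form,

$$\Delta(JB_\mu J^T)\,\mathbf a=-JB_\mu\mathbf y_0,\qquad\mathbf y_N=\mathbf y_0+J^T\mathbf a.$$

Cancelling the factor $2+\mu$, we obtain

$$I-T_\mu=J^T(M_0+\mu M_1)^{-1}J(UU^T+\mu I),$$

and (6.1) follows from $U^TZ=0$.

The matrix $I-\mathbf u_i\mathbf u_i^T$ exchanges the coordinates at the ends of edge $i$. Hence

$$\Pi_k=(I-\mathbf u_{i_k}\mathbf u_{i_k}^T)\cdots(I-\mathbf u_{i_1}\mathbf u_{i_1}^T)$$

is the permutation matrix that takes each token from its initial position to its position after $k$ steps. Label the tokens by their initial positions. The $k$th row $\mathbf w_k^T$ of $W$ is then given by

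$$\mathbf w_k=\Pi_{k-1}^T\mathbf u_{i_k}=-\Pi_k^T\mathbf u_{i_k}.$$

Now let $M_0\mathbf a=\mathbf b$ and put $\mathbf x_k=\sum_{l\le k}a_l\mathbf u_{i_l}$. Then

$$a_k=b_k-\mathbf u_{i_k}^T\mathbf x_{k-1},\qquad\mathbf x_k=(I-\mathbf u_{i_k}\mathbf u_{i_k}^T)\mathbf x_{k-1}+b_k\mathbf u_{i_k}.$$

The second relation gives $\Pi_k^T\mathbf x_k=-\sum_{l\le k}b_l\mathbf w_l$. The first then gives $a_k=b_k+\sum_{l<k}(\mathbf w_k^T\mathbf w_l)\,b_l$. Since $\|\mathbf w_k\|^2=2$, this is (6.2). $\square$

*Remark.* Apply the schedule to the singular system $UU^T\mathbf y=\mathbf f$, starting from zero. The final iterate is $J^TM_0^{-1}J\mathbf f$, and by (6.2)

$$\operatorname{tr}(J^TM_0^{-1}J)=\tfrac12\|J^TW\|_F^2.$$

An entry of $J^TW$ is the net number of crossings of one edge by one token. If tokens run repeatedly around cycles, the trace can grow like $N^2$. If no token traverses a cycle, the entries are $0$ or $\pm1$ and the trace is at most $N$. This is the slow divergence mentioned in the Introduction.

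The remark controls only the term of first order in $\mu$ in (6.1). The Appendix controls all orders at once.

## 7 Appendix

### Proof of Lemma 1

We may assume $N\ge1$. By (6.1) and the identity $\det(I+EF)=\det(I+FE)$,

$$\det\bigl(I+V(I-S(\mu))\bigr)=(1+\mu/2)^{-N}D,\tag{A.1}$$

where

$$D=\det\bigl(I+\mu M_0^{-1}(M_1+JZVZ^TJ^T)\bigr).$$

The first factor in (A.1) has modulus at most $\exp(2^{-h}N)$. It remains to estimate $D$.

*Step 1. Dyadic pieces.* Let $\mathbf v$ be a column of $W$ or $J$ with $t\ge1$ nonzero entries. For $j=0,1,\dots,\lceil\log_2t\rceil$, divide its support, in increasing order, into consecutive groups of $2^j$ indices. The last group may be shorter. The restriction of $\mathbf v$ to one group is a *piece of level $j$*. Pieces of different levels are regarded as distinct.

There are $\lceil t/2^j\rceil\le2t/2^j$ pieces of level $j$, and $\mathbf v$ itself is the piece of highest level.

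At each level, pair the first piece with the second, the third with the fourth, and so on. Any two indices of the support lie in the two different members of exactly one pair. Therefore

$$\Delta(\mathbf v\mathbf v^T)=\tfrac12\sum_{\text{level }0}\mathbf p\mathbf p^T+\sum_{\text{pairs}}\mathbf p_{\rm later}\,\mathbf p_{\rm earlier}^T.\tag{A.2}$$

Let $P$ be the matrix whose columns are all the pieces of all nonzero columns of $W$. Define $Q$ in the same way from $J$. Each piece belongs to at most one pair, and each nonzero column of $J$ is a column of $Q$. So (6.2) and (A.2) give

$$M_0^{-1}=PK_1P^T,\qquad M_1+JZVZ^TJ^T=QK_2Q^T,$$

with $\|K_1\|\le3/2$ and $\|K_2\|\le5/2$. Putting $X=Q^TP$, we have

$$D=\det(I+\mu K_1X^TK_2X).$$

*Step 2. Reduction to rows and columns.* The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$|\det(I+F_1^*F_2)|^2\le\det(I+F_1F_1^*)\det(I+F_2^*F_2).$$

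Take $F_1^*=\sqrt\mu\,K_1X^T$ and $F_2=\sqrt\mu\,K_2X$. Since $\|K_1\|^2$ and $\|K_2\|^2$ are less than $8$,

$$|D|\le\det(I+8\cdot2^{-h}X^TX).$$

The entries of $X$ are the numbers $\mathbf q^T\mathbf p$, where $\mathbf q$ is a column of $Q$ and $\mathbf p$ is a column of $P$. Write $X=X'+X''$, where $X'$ retains the entries with

$$\operatorname{level}(\mathbf q)\le\max\{h,\operatorname{level}(\mathbf p)\}.$$

We have $X^TX\le2X'^TX'+2X''^TX''$. Also $\det(I+H_1+H_2)\le\det(I+H_1)\det(I+H_2)$ for positive semidefinite $H_1$ and $H_2$. Hadamard's inequality, applied to the columns $X'_{\mathbf p}$ of $X'$ and the rows $X''_{\mathbf q}$ of $X''$, now yields

$$\log|D|\le\sum_{\mathbf p}\log\bigl(1+16\cdot2^{-h}\|X'_{\mathbf p}\|^2\bigr)+\sum_{\mathbf q}\log\bigl(1+16\cdot2^{-h}\|X''_{\mathbf q}\|^2\bigr).\tag{A.3}$$

Let $|\mathbf p|$ be the size of the support of $\mathbf p$, and let $\nu(\mathbf p,\mathbf q)$ be the number of indices common to the two supports. Then $|\mathbf q^T\mathbf p|\le\nu(\mathbf p,\mathbf q)$. At any one level, a step belongs to at most one piece in $Q$ and at most two pieces in $P$.

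*Step 3. Short pieces without cycles.* Suppose that $\mathbf p$ has level at most $h$ and that its first move is not closing. Then $\mathbf p$ records a walk of one token along the edges of a tree.

The number $\mathbf q^T\mathbf p$ is the signed count of the crossings of one edge by this walk during an interval of time. In a tree, successive crossings of an edge have opposite directions. Hence $|\mathbf q^T\mathbf p|\le1$, and therefore $(\mathbf q^T\mathbf p)^2\le\nu(\mathbf p,\mathbf q)$. Summing over the pieces $\mathbf q$ of level at most $h$ gives

$$\|X'_{\mathbf p}\|^2\le(h+1)|\mathbf p|.$$

The sum of $|\mathbf p|$ over all pieces of level at most $h$ is at most $2(h+1)N$. Since $\log(1+x)\le x$, these columns contribute to (A.3) at most

$$32(h+1)^2\,2^{-h}N.\tag{A.4}$$

*Step 4. The remaining pieces.* For any other column $\mathbf p$, put $j=\max\{h,\operatorname{level}(\mathbf p)\}$. Summing the moduli of the entries gives

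$$\|X'_{\mathbf p}\|\le(j+1)2^j\le4^j.$$

A row of $X''$ vanishes unless its piece $\mathbf q$ has a level $j>h$. In that case only pieces $\mathbf p$ of level less than $j$ occur in it, so

$$\|X''_{\mathbf q}\|\le2j\,2^j\le4^j.$$

In both cases the corresponding term of (A.3) is at most $\log(1+8\cdot16^j)\le5j$.

At most $(h+1)\beta$ pieces of level at most $h$ begin with a closing move. The matrices $W$ and $J$ have $3N$ nonzero entries in all, so $P$ and $Q$ together contain at most $6N2^{-j}$ pieces of level $j$. The remaining terms of (A.3) therefore total at most

$$5h(h+1)\beta+30N\sum_{j>h}j2^{-j}=5h(h+1)\beta+30(h+2)\,2^{-h}N.\tag{A.5}$$

By (A.1), (A.4) and (A.5), the left side of (2.4) is at most

$$\bigl(1+32(h+1)^2+30(h+2)\bigr)2^{-h}N+5h(h+1)\beta\le220\,h^2\,(2^{-h}N+\beta).\qquad\square$$
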